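\documentclass{amsart}

\usepackage{mathtools}
\usepackage{amssymb}

\DeclareMathOperator{\Trace}{Tr}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Real}{Re}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of the Local Ledoit-P\'{e}ch\'{e} Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Latimer and Robinson, in \cite{LR}, found an essentially optimal rate of convergence for the trace of a sample covariance resolvent weighted by the population covariance. Their argument is built on the local laws of Knowles and Yin \cite{KY}. We give a self-contained proof by a single induction on the number of samples. It uses no prior local law, no fluctuation averaging lemma and no stability analysis of the Mar\v{c}enko-Pastur equation, and it needs no regularity of the population spectrum.
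\end{abstract}

\maketitle

\section{Introduction}    \label{sec:Intro}

Let $\Sigma$ be a positive definite $M\times M$ matrix, real or complex, with eigenvalues $\tau_1\geq\dots\geq\tau_M>0$. Let $\bx_1,\dots,\bx_N$ be the columns of an $M\times N$ random matrix $X$, where $N\geq 3$, and put $\phi:=M/N$.

\begin{assumption}    \label{assump:main}
  The entries of $X$ are independent centered Gaussian variables with $\mathbb{E}|X_{ij}|^2=1/N$, either all real or all circularly symmetric complex.
\end{assumption}

The sample covariance matrix, its spectral decomposition and its resolvent are
\begin{equation}
  S:=\Sigma^{1/2}XX^*\Sigma^{1/2}=\sum_{i=1}^M\lambda_i\bu_i\bu_i^*,\qquad R_M(z):=(S-zI)^{-1},
\end{equation}
where $z=E+i\eta$ lies in the upper half-plane $\mathbb{H}$. We write $\norm{A}$ for the operator norm, $\norm{A}_F$ for the Frobenius norm, and $\avg{A}:=N^{-1}\Trace A$. The Stieltjes transform of a finite measure $\sigma$ is $\mathcal{S}(\sigma)(z):=\int(x-z)^{-1}\,d\sigma(x)$.

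The subject of this note is the function of Ledoit and P\'{e}ch\'{e} \cite{LP},
\begin{equation}
  \Theta(z):=\Trace(R_M(z)\Sigma)=N\mathcal{S}(\nu)(z),\qquad \nu:=\frac1N\sum_{i=1}^M\bu_i^*\Sigma\bu_i\,\delta_{\lambda_i}.
\end{equation}
It matters in statistics because the weights $\bu_i^*\Sigma\bu_i$ are the eigenvalues of the best estimator of $\Sigma$ that has the same eigenvectors as $S$; see \cite{LP,LW}.

To describe its deterministic approximation, recall that for each $z\in\mathbb{H}$ the Mar\v{c}enko-Pastur equation
\begin{equation}    \label{eq:mDef}
  \frac1m=-z+\avg{\Sigma(I+m\Sigma)^{-1}}
\end{equation}
has a unique solution $m=m(z)\in\mathbb{H}$, and that $m=\mathcal{S}(\varrho)$ for a probability measure $\varrho$ on $[0,\infty)$ (\cite{MP67}; see \cite[Lemma 2.2]{KY} for this formulation). Set
\begin{equation}    \label{eq:thetaDef}
  \theta(z):=-\frac1z\avg{\Sigma(I+m\Sigma)^{-1}}=\frac1N\sum_{i=1}^M\frac{-1}{zm+z/\tau_i}.
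\end{equation}
With this notation, \eqref{eq:mDef} says that
\begin{equation}    \label{eq:fixedPoint}
  zm=-\frac{1}{1+\theta},\qquad\text{that is,}\qquad \theta=-\Big(\frac{1}{zm}+1\Big).
\end{equation}
Since $zm=-1+\int x(x-z)^{-1}d\varrho(x)$ has nonnegative imaginary part, $\theta$ is a holomorphic map of $\mathbb{H}$ to itself. Also $-iy\,\theta(iy)\to\avg{\Sigma}$ as $y\to\infty$. By Nevanlinna's representation theorem, these two properties mean that $\theta=\mathcal{S}(\nu_0)$ for a positive measure $\nu_0$ of mass $\avg{\Sigma}$. This is also the mass of $\nu$.

\begin{definition}[Stochastic Domination, \cite{EKY}]
  We write $\xi=O_\prec(a)$ if, for all $\epsilon,p>0$, we have $P(|\xi|>N^\epsilon a)\leq N^{-p}$ once $N\geq N_0(\epsilon,p)$. The bound is \emph{uniform} in a parameter if $N_0$ does not depend on that parameter.
\end{definition}

The following statement contains the main theorem of Latimer and Robinson \cite{LR}.

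\begin{theorem}[Local Ledoit-P\'{e}ch\'{e} Law]    \label{thm:LP}
  Fix $c>0$, and suppose that $c\leq\phi\leq1/c$ and $\norm{\Sigma}\leq1/c$. Then, uniformly in $z\in\mathbb{H}$ with $|z|\leq1/c$,
  \begin{equation}    \label{eq:LP}
    \frac1M\Trace\left(zR_M\Sigma+\Sigma(I+m(z)\Sigma)^{-1}\right)=O_\prec\left((N\eta)^{-1}\right).
  \end{equation}
\end{theorem}

\begin{remark}
  In \cite{LR}, $\Sigma$ is diagonal and satisfies the regularity conditions of \cite{KY}. The spectral domain is also inherited from \cite{KY}: it is bounded, avoids the origin, and has $\eta\geq N^{-1+c}$. We read the normalization of $X$ and the value of $\phi$ as in \cite{KY}, as the proof in \cite{LR} requires. The closed form $-\phi^{-1}((zm)^{-1}+1)$ given in \cite{LR} equals $\theta/\phi$ by \eqref{eq:fixedPoint}. It approximates $M^{-1}\Trace(R_M\Sigma)$, and must be multiplied by $z$ to give $-M^{-1}\Trace(\Sigma(I+m\Sigma)^{-1})$.
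\end{remark}

We prove a non-asymptotic version, which has no hypothesis besides Assumption \ref{assump:main}.

\begin{theorem}    \label{thm:main}
  There is an absolute constant $C$ such that, for all $M$, $N$ and $\Sigma$, all $z\in\mathbb{H}$ and all $L\geq\log N$,
  \begin{equation}
    P\left(\abs{\Theta(z)-N\theta(z)}>\frac{CL^6\norm{\Sigma}}{\eta}\right)\leq15Ne^{-L/8}.
  \end{equation}
\end{theorem}

The left side of \eqref{eq:LP} is $zM^{-1}(\Theta-N\theta)$, so Theorem \ref{thm:LP} follows on taking $L=N^{\epsilon/7}$.

The estimate on intervals stated in \cite{LR} is a consequence. Let $\check m$ denote the boundary value of $m$ on the real line, and let $\delta(x):=1/(x|\check m(x)|^2)$ be the shrinkage function of \cite{LP}.

\begin{corollary}    \label{cor:measures}
  Suppose that $\phi\leq1/c$ and $\norm{\Sigma}\leq1/c$. Then, uniformly in intervals $J\subseteq\mathbb{R}$,
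  \begin{equation}
    \nu(J)-\nu_0(J)=O_\prec\left(N^{-1}\right).
  \end{equation}
  Moreover $d\nu_0=\delta\,d\varrho$ on $\mathbb{R}\setminus\{0\}$.
\end{corollary}

\section{Relation to Previous Works}

The proof in \cite{LR} continues Section 5 of \cite{KY}. From that paper it takes the expansion of the diagonal entries of a linearized resolvent, the fluctuation averaging lemma, and the entrywise and averaged local laws. These rest in turn on a stability analysis of \eqref{eq:mDef}, which is where regularity is needed, and on a continuity argument in $\eta$.

Later treatments keep these ingredients. Fan, Ma, Paquette and Wang \cite{FMPW} prove the optimal averaged law for much more general columns, using fluctuation averaging, stability and continuity. Ma and Misiakiewicz \cite{MM} obtain the anisotropic law by a characteristic flow, but prove the averaged law along the flow by the method of \cite{FMPW}. Benaych-Georges \cite{BG} gives a short derivation of the Ledoit-P\'{e}ch\'{e} formula by Gaussian integration by parts. It relates $\Theta$ to the random quantity $\Trace R_M$, so a local law for the latter would still be needed to reach \eqref{eq:LP}. For rates of convergence of shrinkage losses, see Lin and Pan \cite{LinPan}.

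Our proof starts from the deterministic matrix $-zmI$ and exchanges it for $XX^*$ one sample at a time. Along the way the weighted trace satisfies a scalar recursion, which we bound by induction. No individual resolvent entry is estimated, and the bulk, edges and cusps are not distinguished.

The ideas behind this have clear precedents. Adding rank-one terms successively and following the characteristics of the resulting equation goes back to Mar\v{c}enko and Pastur \cite{MP67}. The closest earlier argument we know is that of Cheng and Montanari \cite{CM} on ridge regression. They also add one sample at a time while decreasing a multiple of $\Sigma$, and control the weighted trace by a martingale; their spectral parameter is real and negative. The use of characteristics, the Ward identity and Gr\"onwall's inequality to reach small $\eta$ comes from dynamical proofs of local laws, such as those of Huang and Landon \cite{HL} and von Soosten and Warzel \cite{vSW}. Henheik and Knowles \cite{HK} carry this out for a jump process on graphs, and also give a short proof for the GOE and GUE. The lemmas of Section \ref{sec:tools} are standard. What we add is that the sample-by-sample interpolation, with a deterministic linear shift, gives the optimal rate inside the spectrum, and that all its errors are governed by the one parameter $N\eta\Imag\theta$.

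\section{Tools}    \label{sec:tools}

For a square matrix $H$ we write $\Imag H:=(H-H^*)/2i$.

\begin{lemma}[Ward Inequality]    \label{lem:Ward}
  If $\Imag H\leq-aI$ with $a>0$, then $G=H^{-1}$ exists, $\norm{G}\leq1/a$, and $\norm{G}_F^2\leq a^{-1}\Imag\Trace G$.
\end{lemma}

\begin{proof}
  For a unit vector $\bu$ we have $\norm{H\bu}\geq\abs{\Imag\bu^*H\bu}\geq a$. For the last claim, take the trace in $\Imag G=-G^*(\Imag H)G\geq aG^*G$.
\end{proof}

\begin{lemma}[Change of Scale]    \label{lem:scale}
  Let $f$ be the Stieltjes transform of a finite positive measure, and let $z=E+i\eta$ and $z'=E+i\eta'$ with $0<\eta\leq\eta'$. Then
  \begin{equation}
    \eta\abs{f(z)-f(z')}\leq\eta'\Imag f(z').
  \end{equation}
\end{lemma}

\begin{proof}
  For real $x$ we have $|x-z|\geq(\eta/\eta')|x-z'|$. Now integrate
  \begin{equation*}
    \eta\abs{\frac1{x-z}-\frac1{x-z'}}=\frac{\eta(\eta'-\eta)}{|x-z||x-z'|}\leq\frac{\eta'^2}{|x-z'|^2}.\qedhere
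  \end{equation*}
\end{proof}

The only probabilistic input concerns the centered quadratic forms
\begin{equation}
  Q_k(A):=\bx_k^*A\bx_k-\avg{A}.
\end{equation}

\begin{lemma}[Quadratic Forms]    \label{lem:quad}
  For $1\leq k\leq N$, let $A_k$ be a complex $M\times M$ matrix depending only on $\bx_1,\dots,\bx_{k-1}$. If $\sum_k\norm{A_k}_F^2\leq N^2s^2$ for a deterministic $s>0$, then for all $L>0$,
  \begin{equation}
    P\Big(\Big|\sum_kQ_k(A_k)\Big|>Ls\Big)\leq5e^{-L/8}.
  \end{equation}
\end{lemma}

\begin{proof}
  We may take $s=1$. Suppose first that the $A_k$ are Hermitian. If $X$ is real, we may also replace them by their entrywise real parts. Condition on $\bx_1,\dots,\bx_{k-1}$ and diagonalize $A_k$. Then $Q_k(A_k)$ has the law of $\sum_ia_i(g_i^2-1)$, where the $g_i$ are independent real standard Gaussians and $\sum_ia_i^2\leq\norm{A_k}_F^2/N^2\leq1$. For $|a|\leq1$,
  \begin{equation*}
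    \mathbb{E}\,e^{a(g^2-1)/4}=e^{-a/4}(1-a/2)^{-1/2}\leq e^{a^2/8}.
  \end{equation*}
  Successive conditioning therefore gives
  \begin{equation*}
    \mathbb{E}\exp\sum_k\Big(\pm\frac{Q_k(A_k)}{4}-\frac{\norm{A_k}_F^2}{8N^2}\Big)\leq1,
  \end{equation*}
  and so $P(\pm\sum_kQ_k(A_k)>L/2)\leq e^{1/8}e^{-L/8}$. In general, apply this to $(A_k+A_k^*)/2$ and to $\Imag A_k$, and use $4e^{1/8}<5$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}    \label{sec:proof}

Multiplying $\Sigma$ and $z$ by the same positive number changes neither $\Theta$ nor $\theta$, so we assume $\norm{\Sigma}=1$. Put $v:=zm$ and $\gamma:=\Imag\theta>0$. Since $v=-1/(1+\theta)$,
\begin{equation}    \label{eq:v}
  \Imag v=|v|^2\gamma,\qquad|v|\gamma\leq1.
\end{equation}
Let $K:=C_0L^3$, where $C_0\geq4$ is a large absolute constant. In this section the constants implicit in $O(\cdot)$ are absolute and do not depend on $C_0$.

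We begin with the case in which $\nu_0$ has enough mass near $E$ on the scale $\eta$.

\begin{lemma}    \label{lem:core}
  If $N\eta\gamma\geq K^2$, then $\abs{\Theta(z)-N\theta(z)}\leq K/\eta$ with probability at least $1-15Ne^{-L/8}$.
\end{lemma}

\begin{proof}
  \emph{Step 1: the interpolation.} For $0\leq k\leq N$, define
  \begin{equation}
    G_k:=\Big(\sum_{j\leq k}\bx_j\bx_j^*-\Big(1-\frac kN\Big)vI-z\Sigma^{-1}\Big)^{-1},\qquad\eta_k:=\eta+\Big(1-\frac kN\Big)\Imag v.
  \end{equation}
  For $k\geq1$, let $B_k:=(G_k^{-1}-\bx_k\bx_k^*)^{-1}$, which depends only on $\bx_1,\dots,\bx_{k-1}$. Since $\Sigma^{-1}\geq I$ and $\eta_k$ decreases in $k$, Lemma \ref{lem:Ward} applies to $G_{k-1}$, $B_k$ and $G_k$ with $a=\eta_k$.

  We have $\Trace G_0=N\theta$ and $G_N=\Sigma^{1/2}R_M\Sigma^{1/2}$. Hence $D_k:=\Trace G_k-N\theta$ runs from $D_0=0$ to $D_N=\Theta-N\theta$. We will show that, with the stated probability, all of the events
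  \begin{equation}
    \mathcal{E}_k:=\{|D_k|\leq K/\eta_k\}
  \end{equation}
  hold. The last of them is the claim.

  By \eqref{eq:v}, the relative step size is
  \begin{equation}    \label{eq:hDef}
    h_k:=\frac{\eta_{k-1}-\eta_k}{\eta_k}=\frac{|v|^2\gamma}{N\eta_k}.
  \end{equation}
  Since $N\eta_k\gamma\geq K^2$ and $|v|\gamma\leq1$,
  \begin{equation}    \label{eq:small}
    \sqrt{h_k}=\frac{|v|\gamma}{\sqrt{N\eta_k\gamma}}\leq\frac1K,\qquad\frac{|v|}{N\eta_k}=\frac{\sqrt{h_k}}{\sqrt{N\eta_k\gamma}}\leq\frac{\sqrt{h_k}}{K}.
  \end{equation}
  Also $h_k\leq1/(N-k)$ for $k<N$, so that $\sum_{k=1}^Nh_k\leq2+\log N\leq3L$.

  \smallskip
  \emph{Step 2: bounds on $\mathcal{E}_{k-1}$.} Suppose that $\mathcal{E}_{k-1}$ holds, and write $G=G_{k-1}$ and $B=B_k$. As $B^{-1}=G^{-1}+(v/N)I$, we have
  \begin{equation}    \label{eq:shift}
    G-B=\frac vN\,GB.
  \end{equation}
  Since $\norm{B}\leq1/\eta_k$, this and \eqref{eq:small} give $\norm{B}_F\leq(1+K^{-2})\norm{G}_F$. By Lemma \ref{lem:Ward},
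  $\eta_k\norm{G}_F^2\leq N\gamma+K/\eta_k\leq(1+K^{-1})N\gamma$. As $K\geq 4$, it follows that
  \begin{equation}    \label{eq:Frob}
    \norm{G}_F^2,\ \norm{B}_F^2\leq\Big(1+\frac2K\Big)\frac{N\gamma}{\eta_k}=\Big(1+\frac2K\Big)\frac{N^2h_k}{|v|^2}.
  \end{equation}
  The Cauchy-Schwarz inequality, with $|v|\gamma\leq1$ and \eqref{eq:shift}, now yields
  \begin{gather}
    \abs{v\avg{B^2}}\leq\frac{2}{\eta_k},\qquad\frac{\abs{v^2\avg{B^2}}}{N}\leq\Big(1+\frac2K\Big)h_k,    \label{eq:B2}\\
    \abs{v\avg{G-B}}\leq2h_k,\qquad\abs{v\avg{(G-B)B}}\leq\frac{2h_k}{\eta_k}.    \label{eq:GB}
  \end{gather}

  \smallskip
  \emph{Step 3: the random terms.} Let $\chi_k$ be the indicator of $\mathcal{E}_{k-1}$, and define
  \begin{equation}
    A_k:=\chi_k\left(vB_k^2+v^2\avg{B_k^2}B_k\right),\qquad Y_k:=\sum_{j\leq k}Q_j(A_j),\qquad Y_0:=0.
  \end{equation}
  The matrices $\chi_kvB_k$, $\chi_kvB_k^2$ and $A_k$ depend only on $\bx_1,\dots,\bx_{k-1}$. By \eqref{eq:Frob} and \eqref{eq:B2}, their Frobenius norms are at most $N\sqrt{2h_k}$ times $1$, $1/\eta_k$ and $3/\eta_k$ respectively. In particular, $\sum_{j\leq k}\norm{A_j}_F^2\leq54LN^2/\eta_k^2$. For each $k$ we apply Lemma \ref{lem:quad} three times, twice with a single nonzero term. This gives an event $\Omega$ of probability at least $1-15Ne^{-L/8}$ on which, for all $k$,
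  \begin{equation}    \label{eq:Omega}
    \chi_k\abs{Q_k(vB_k)}\leq L\sqrt{2h_k},\qquad\chi_k\abs{Q_k(vB_k^2)}\leq\frac{L\sqrt{2h_k}}{\eta_k},\qquad|Y_k|\leq\frac{8L^2}{\eta_k}.
  \end{equation}
  The rest of the proof is deterministic and takes place on $\Omega$.

  \smallskip
  \emph{Step 4: adding one sample.} Suppose again that $\mathcal{E}_{k-1}$ holds, and keep the notation of Step 2. By \eqref{eq:GB},
  \begin{equation}    \label{eq:w}
    w:=v(\bx_k^*B\bx_k-\theta)=Q_k(vB)+\frac vND_{k-1}+O(h_k).
  \end{equation}
  Thus $w=O(L\sqrt{h_k})=O(L/K)$ by \eqref{eq:Omega} and \eqref{eq:small}, and $|w|\leq1/2$ if $C_0$ is large. Since $1+\theta=-1/v$, we have $1+\bx_k^*B\bx_k=-(1-w)/v$. The Sherman-Morrison formula for $G_k-B$, together with \eqref{eq:shift} and \eqref{eq:GB}, gives
  \begin{equation}
    \begin{split}
      D_k-D_{k-1}&=-\frac{\bx_k^*B^2\bx_k}{1+\bx_k^*B\bx_k}-v\avg{GB}\\
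      &=\frac{Q_k(vB^2)+v\avg{B^2}}{1-w}-v\avg{B^2}+O\Big(\frac{h_k}{\eta_k}\Big)\\
      &=\frac{Q_k(vB^2)+v\avg{B^2}\,w}{1-w}+O\Big(\frac{h_k}{\eta_k}\Big).
    \end{split}
  \end{equation}
  The last numerator is $O(L\sqrt{h_k}/\eta_k)$ by \eqref{eq:Omega} and \eqref{eq:B2}, so replacing the denominator by $1$ costs $O(L^2h_k/\eta_k)$. Substituting \eqref{eq:w}, we arrive at
  \begin{equation}    \label{eq:recursion}
    D_k-D_{k-1}=Q_k(A_k)+\frac{v^2\avg{B^2}}{N}D_{k-1}+O\Big(\frac{L^2h_k}{\eta_k}\Big).
  \end{equation}

  \smallskip
  \emph{Step 5: the induction.} The first term on the right of \eqref{eq:recursion} is $Y_k-Y_{k-1}$. By \eqref{eq:B2}, the bound $|D_{k-1}|\leq K/\eta_k$ and \eqref{eq:Omega}, the second has modulus at most
  \begin{equation*}
    h_k|D_{k-1}|+\frac{2h_k}{\eta_k}\leq h_k|D_{k-1}-Y_{k-1}|+\frac{10L^2h_k}{\eta_k}.
  \end{equation*}
  Multiply by $\eta_k$ and use $(1+h_k)\eta_k=\eta_{k-1}$ to get
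  \begin{equation}
    \eta_k|D_k-Y_k|\leq\eta_{k-1}|D_{k-1}-Y_{k-1}|+O(L^2h_k).
  \end{equation}
  If $\mathcal{E}_0,\dots,\mathcal{E}_{k-1}$ all hold, these inequalities telescope, and
  \begin{equation}
    \eta_k|D_k|\leq\eta_k|Y_k|+O\Big(L^2\sum_{j\leq k}h_j\Big)=O(L^3).
  \end{equation}
  For large $C_0$ this is at most $K$, so $\mathcal{E}_k$ holds. Since $D_0=0$, induction shows that $\mathcal{E}_N$ holds on $\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
  We show that $\eta\abs{\Theta(z)-N\theta(z)}\leq4K^2$ with the stated probability. Both $\Theta$ and $N\theta$ are Stieltjes transforms of positive measures of mass $\Trace\Sigma$, so this always holds if $\Trace\Sigma\leq K^2$. By Lemma \ref{lem:core}, it remains to treat the case
  \begin{equation*}
    N\eta\Imag\theta(z)<K^2<\Trace\Sigma.
  \end{equation*}
  The function $y\mapsto Ny\Imag\theta(E+iy)$ is continuous and tends to $\Trace\Sigma$ as $y\to\infty$. Hence there is a deterministic $z'=E+i\eta'$ with $\eta'>\eta$ and $N\eta'\Imag\theta(z')=K^2$. Lemma \ref{lem:core} at $z'$ gives $\eta'\abs{\Theta(z')-N\theta(z')}\leq K$ with the stated probability, and then $\eta'\Imag\Theta(z')\leq K^2+K$. Applying Lemma \ref{lem:scale} to $\Theta$ and to $N\theta$, we conclude that
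  \begin{equation*}
    \eta\abs{\Theta(z)-N\theta(z)}\leq(K^2+K)+K+K^2\leq4K^2.\qedhere
  \end{equation*}
\end{proof}

\begin{remark}
  Gaussianity entered only through Lemma \ref{lem:quad}, and only for matrices with deterministic bounds $\norm{A_k}_F\leq a_k$. Suppose instead that the entries of $\sqrt NX$ are independent and centered, with variance one and uniformly bounded moments of each order. Then $\norm{Q_k(A)}_{L^p}\leq C_p\norm{A}_F/N$ for deterministic $A$ and $p\geq2$ \cite[Lemma B.26]{BS}. Burkholder's inequality gives $\norm{\sum_kQ_k(A_k)}_{L^p}\leq C_p'N^{-1}(\sum_ka_k^2)^{1/2}$. So Theorem \ref{thm:main} holds with $C_p''NL^{-p}$ in place of $15Ne^{-L/8}$, and Theorem \ref{thm:LP} holds unchanged.
\end{remark}

\section{Proof of Corollary \ref{cor:measures}}

To pass from Stieltjes transforms to measures we use an inequality of Pleijel \cite{Pl}.

\begin{lemma}[Pleijel]    \label{lem:Pleijel}
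  Let $f=\mathcal{S}(\sigma)$ for a finite positive measure $\sigma$ on $[0,\infty)$. Let $\zeta=E+i\eta$ with $E,\eta>0$, and let $\Gamma$ be a path from $\bar\zeta$ to $\zeta$ avoiding $[0,\infty)$. Then
  \begin{equation}
    \abs{\sigma([0,E])-\frac1{2\pi i}\int_\Gamma f(z)\,dz}\leq2\eta|f(\zeta)|.
  \end{equation}
\end{lemma}

\begin{proof}
  For $x\geq0$ put $\alpha=\arg(x-\bar\zeta)\in(0,\pi)$. Then $\int_\Gamma(x-z)^{-1}dz=2i\alpha$ and $\eta/(x-\zeta)=e^{i\alpha}\sin\alpha$, and $x\leq E$ exactly when $\alpha\geq\pi/2$. Since $\alpha-\sin\alpha\cos\alpha=\int_0^\alpha2\sin^2t\,dt$, we have
  \begin{equation*}
    \abs{\alpha-\sin\alpha\cos\alpha-\pi\mathbf{1}_{x\leq E}}\leq\pi\sin^2\alpha.
  \end{equation*}
  Integrating against $\sigma$ gives the bound $\eta\Imag f(\zeta)+\pi^{-1}\eta\abs{\Real f(\zeta)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:measures}]
  We may again take $\norm{\Sigma}=1$. Constants may now depend on $c$. For any $z\in\mathbb{H}$, apply Cauchy-Schwarz and Lemma \ref{lem:Ward} to $G_0=-(vI+z\Sigma^{-1})^{-1}$. This gives $|\theta|^2\leq\phi\gamma/\Imag v=\phi/|v|^2$, that is,
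  \begin{equation}
    |1+zm|=|m|\,|z\theta|\leq\sqrt\phi.
  \end{equation}
  If $|m|\geq1/2$, then $|z\theta|\leq2\sqrt\phi$. Otherwise $|z\theta|\leq2\phi$ by \eqref{eq:thetaDef}. Hence $z\theta=O(1)$ on $\mathbb{H}$. In particular $\theta$, $m$ and $1/m=-z(1+\theta)$ are bounded near every nonzero real point. Stieltjes inversion in $\Imag\theta=\Imag(zm)/|zm|^2$ then gives $d\nu_0=\delta\,d\varrho$ on $\mathbb{R}\setminus\{0\}$. So $\nu_0$, like $\nu$, is supported in $[0,\infty)$.

  Let $\Delta:=\mathcal{S}(\nu)-\mathcal{S}(\nu_0)$. Integrating the tail bound of Theorem \ref{thm:main}, and using $\Delta(\bar z)=\overline{\Delta(z)}$, we get for every $p\geq1$ and non-real $z$
  \begin{equation}    \label{eq:moments}
    \norm{\Delta(z)}_{L^p}\leq\frac{C_p(\log N)^6}{N\abs{\Imag z}}.
  \end{equation}
  Given $E>0$, let $\zeta=E(1+i/N)$, and let $\Gamma$ be the arc of the circle $|z|=|\zeta|$ that runs from $\bar\zeta$ to $\zeta$ through $-|\zeta|$. By Lemma \ref{lem:Pleijel},
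  \begin{equation}
    \abs{(\nu-\nu_0)([0,E])}\leq\int_\Gamma|\Delta(z)|\,|dz|+\frac{2E}{N}|\Delta(\zeta)|+\frac{4E}{N}|\theta(\zeta)|.
  \end{equation}
  The last term is $O(1/N)$. So is the integral over the part of $\Gamma$ within angle $1/N$ of the negative axis, since $|\Delta(z)|\leq2\phi/|z|$ there. On the rest of $\Gamma$ we have $\int|dz|/\abs{\Imag z}=O(\log N)$. By \eqref{eq:moments} and Minkowski's inequality,
  \begin{equation}
    \norm{(\nu-\nu_0)([0,E])}_{L^p}\leq C_p'\,\frac{(\log N)^7}{N}
  \end{equation}
  uniformly in $E>0$. Fatou's lemma extends this bound to $[0,E)$, $\{0\}$ and $[0,\infty)$, and taking differences extends it to all intervals. Markov's inequality with large $p$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BS}
Z.~Bai and J.~W. Silverstein, \emph{Spectral analysis of large dimensional random matrices}, 2nd ed., Springer, 2010.

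\bibitem{BG}
F.~Benaych-Georges, \emph{A short proof of Ledoit-P\'ech\'e's RIE formula for covariance matrices}, arXiv:2201.05690.

\bibitem{CM}
C.~Cheng and A.~Montanari, \emph{Dimension free ridge regression}, Ann. Statist. \textbf{52} (2024); arXiv:2210.08571.

\bibitem{EKY}
L.~Erd\H{o}s, A.~Knowles, and H.-T. Yau, \emph{Averaging fluctuations in resolvents of random band matrices}, Ann. Henri Poincar\'e \textbf{14} (2013), 1837--1926.

\bibitem{FMPW}
Z.~Fan, R.~Ma, E.~Paquette, and Z.~Wang, \emph{Anisotropic local law for non-separable sample covariance matrices}, arXiv:2602.17960.

\bibitem{HK}
J.~Henheik and A.~Knowles, \emph{Bernoulli flow for Erd\H{o}s-R\'enyi graphs}, arXiv:2609.15566.

\bibitem{HL}
J.~Huang and B.~Landon, \emph{Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials}, Probab. Theory Related Fields \textbf{175} (2019), 209--253.

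\bibitem{KY}
A.~Knowles and J.~Yin, \emph{Anisotropic local laws for random matrices}, Probab. Theory Related Fields \textbf{169} (2017), 257--352; arXiv:1410.3516.

\bibitem{LR}
V.~Latimer and B.~D. Robinson, \emph{The local Ledoit-P\'ech\'e law}, arXiv:2302.13708.

\bibitem{LP}
O.~Ledoit and S.~P\'ech\'e, \emph{Eigenvectors of some large sample covariance matrix ensembles}, Probab. Theory Related Fields \textbf{151} (2011), 233--264.

\bibitem{LW}
O.~Ledoit and M.~Wolf, \emph{Analytical nonlinear shrinkage of large-dimensional covariance matrices}, Ann. Statist. \textbf{48} (2020), 3043--3065.

\bibitem{LinPan}
Z.~Lin and G.~Pan, \emph{Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators}, arXiv:2404.18173.

\bibitem{MM}
R.~Ma and T.~Misiakiewicz, \emph{The anisotropic local law for sample covariance matrices under quadratic-form concentration}, arXiv:2609.09440.

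\bibitem{MP67}
V.~A. Mar\v{c}enko and L.~A. Pastur, \emph{Distribution of eigenvalues for some sets of random matrices}, Math. USSR-Sb. \textbf{1} (1967), 457--483.

\bibitem{Pl}
\AA.~Pleijel, \emph{On a theorem by P.~Malliavin}, Israel J. Math. \textbf{1} (1963), 166--168.

\bibitem{vSW}
P.~von Soosten and S.~Warzel, \emph{Random characteristics for Wigner matrices}, Electron. Commun. Probab. \textbf{24} (2019), paper no.~75.

\end{thebibliography}

\end{document}
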